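# A KOBAYASHI-TYPE ESTIMATE WITHOUT ERROR ACCUMULATION AND THE EXACT COST OF ASYMPTOTIC EQUIVALENCE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(t)$ be maximal monotone operators in a Hilbert space that depend continuously on time with bounded variation, in the one-sided sense of Kobayasi, Kobayashi and Oharu. We construct a proximal scheme with memory, using a constant stepsize $\lambda$ and one resolvent per step, which stays within $O(\lambda)$ of the solution of $\dot u+A(t)u\ni0$ on the whole half-line, for every initial point in the domain. It follows that, in $\ell^2$, a deterministic algorithm allowed $N(t)$ resolvents up to time $t$ can follow all such solutions with vanishing error if, and only if, $N(t)/t\to\infty$. For autonomous operators, the best worst-case error at a fixed time from $n$ resolvents has exact order $1/n$ in Hilbert spaces. We also exhibit a Banach space where no deterministic algorithm improves on Kobayashi's order $1/\sqrt n$.

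*Mathematics Subject Classification.* Primary 47H05; Secondary 34A60, 47H20, 65Y20.

*Key words and phrases.* Monotone operators, proximal iterations, nonautonomous differential inclusions, long-time error estimates.

## 1. Introduction

The solutions of

$$\dot u+A(t)u\ni0,\qquad u(0)=u_0, \tag{1.1}$$

with $A(t)$ $m$-accretive, are usually constructed and computed from the resolvents $J^{A(t)}_\lambda=(I+\lambda A(t))^{-1}$. We ask how many resolvents are needed to follow a solution for all time.

For $A(t)\equiv A$, the exponential formula of Crandall and Liggett [7] was sharpened by Kobayashi [14]. His inequality shows that the proximal iterates $x_k=J^A_{\lambda_k}x_{k-1}$ issued from $u_0$ satisfy

$$\|x_k-u(\lambda_1+\dots+\lambda_k)\|\le |||Au_0|||\,\sqrt{\lambda_1^2+\dots+\lambda_k^2}, \tag{1.2}$$

where $|||Au_0|||=\inf\{\|v\|:v\in Au_0\}$. For stepsizes in $\ell^2\setminus\ell^1$ this controls an infinite horizon. It underlies the results of Passty [20], Miyadera and Kobayasi [17], and Sugimoto and Koizumi [22], which transfer asymptotic properties between flows and iterations. Nonautonomous estimates were obtained in [8, 15]. Alvarez and Peypouquet [2], whose paper is our starting point, refined them in order to study long-time behavior.

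Square-summability is expensive: reaching time $t$ takes at least a constant times $t^2$ steps. With a constant stepsize the cost is linear, but (1.2) grows like $\lambda\sqrt k$. For subdifferentials this growth can be removed [19, 21]. For general monotone operators it cannot, as plane rotations show. Higher-order methods have better rates on bounded intervals for linear operators [3], and convergence results exist for nonlinear ones [9]. A recent finite-horizon estimate of order $1/2$ for inclusions is in [6]. However, no linear method that repeats a fixed finite rule has error $O(\lambda)$ uniformly in time (Remark 4.3).

Our first goal is to show that an aperiodic rule does. There are universal numbers $\tau>0$, $C$ and $c_{k,i}$ such that, in any Hilbert space, the iterates

$$x_k=J_\lambda^{A(k\tau\lambda)}\Big(u_0+\sum_{i=1}^{k-1}c_{k,i}(x_i-u_0)\Big)$$

satisfy

$$\sup_{k\ge1}\|x_k-u(k\tau\lambda)\|\le C\lambda\,\big(|||A(0)u_0|||+V(\infty)\big).$$

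Here $u_0\in D(A(0))$, and $V$ bounds the variation of $A(\cdot)$ in the sense of hypothesis (2.1) below. No compactness, smoothness or strong monotonicity is assumed.

Our second goal is to determine the cost of asymptotic equivalence. When $V$ is bounded, any superlinear number of resolvents suffices to produce a path whose distance to the solution tends to zero. In $\ell^2$, a linear number never suffices. To reach this threshold we need an estimate that loses no unbounded factor, however slowly it grows. We also show that in general Banach spaces the square root in (1.2) cannot be avoided by any deterministic algorithm.

Only resolvent evaluations are counted in this paper. The scheme stores its past iterates, and its constants have not been optimized.

Section 2 fixes the hypotheses. Section 3 gives the applications. The estimates on which they rest are stated in section 4 and proved in section 5.

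## 2. Preliminaries

Let $H$ be a real Hilbert space. Operators are identified with their graphs. For operators $A,B$ in $H$, let $\Delta(A,B)$ be the infimum of the $\theta\ge0$ such that

$$\langle v-w,x-y\rangle\ge-\theta\|x-y\|\qquad\text{for all }[x,v]\in A,\ [y,w]\in B.$$

We consider maximal monotone operators $A(t)$, $t\ge0$, for which

$$\Delta(A(t),A(s))\le|V(t)-V(s)|, \tag{2.1}$$

where $V$ is continuous and nondecreasing with $V(0)=0$. This is condition (2.7) of [2], which goes back to [15], with $\Theta(t,s)=|V(t)-V(s)|$.

**Example 2.1.** Every autonomous maximal monotone operator $A$ satisfies (2.1) with $V=0$. So does $A-f(t)$, with $V(t)$ the variation of $f$ on $[0,t]$, if $f$ is continuous and locally of bounded variation. More generally, one may take $A+B(t,\cdot)$, where each $B(t,\cdot):H\to H$ is continuous and monotone and $\|B(t,x)-B(s,x)\|\le|V(t)-V(s)|$ on $D(A)$. □

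We recall the classical existence result (see [8]), with the constant that we need.

**Lemma 2.2.** *Under (2.1), the domain $D=D(A(t))$ does not depend on $t$. For $u_0\in D$, problem (1.1) has a unique locally Lipschitz solution, and almost everywhere*

$$\|\dot u(t)\|\le M(t):=|||A(0)u_0|||+V(t).$$

*Proof.* By (2.1), the Yosida approximations satisfy $\|A_\mu(t)x-A_\mu(s)x\|\le|V(t)-V(s)|$. Since $x\in D(A(t))$ exactly when $\sup_\mu\|A_\mu(t)x\|<\infty$, the domain is constant.

Let $\dot u_\mu+A_\mu(t)u_\mu=0$ with $u_\mu(0)=u_0$. Comparing $u_\mu(\cdot+h)$ with $u_\mu$ and letting $h\downarrow0$ gives $\|\dot u_\mu(t)\|\le M(t)$. As in [4, Théorème 3.1], monotonicity then gives $\frac d{dt}\|u_\mu-u_\nu\|^2\le(\mu+\nu)M(t)^2$. So $u_\mu$ converges locally uniformly as $\mu\to0$. The limit solves (1.1) because the realization of $A(\cdot)$ in $L^2(0,T;H)$ is maximal monotone, hence strongly-weakly closed. Uniqueness follows from monotonicity. ■

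The solution operators extend to a contracting evolution system $U(t,s)$ on $\overline D$.

An *algorithm* is a deterministic rule that receives the initial point and makes successive *evaluations* $(s,\lambda,y)\mapsto J_\lambda^{A(s)}y$. Each query may be an arbitrary function of the earlier answers. The algorithm has no other access to the operators. Given a nondecreasing $N:[0,\infty)\to[0,\infty)$, an algorithm has *budget* $N$ if it defines a path $x(\cdot)$ in which $x(t)$ depends only on the first $\lfloor N(t)\rfloor$ answers.

## 3. Asymptotic equivalence and its cost

### 3.1. The infinite horizon

**Theorem 3.1.** *Let $H=\ell^2$ and let $N:[0,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent:*

i) *$N(t)/t\to\infty$ as $t\to\infty$.*

ii) *Some algorithm with budget $N$ satisfies $\|x(t)-U(t,0)x_0\|\to0$ for every family obeying (2.1) with bounded $V$ and every $x_0\in\overline D$.*

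*The implication* i) ⇒ ii) *holds in every Hilbert space. If* i) *fails, every algorithm with budget $N$ fails for some autonomous skew-adjoint linear operator $A$ in $\ell^2$ and some $x_0\in D(A)$.*

*Proof.* Assume i). Choose $t_0>0$ such that $\rho(t):=\inf_{s\ge t}N(s)/s\ge1$ for $t\ge t_0$, and put $x(t)=x_0$ for $t<t_0$. For $t\ge t_0$, define the integer $p=p(t)$ by $2^{p+1}\le\rho(t)<2^{p+2}$. Let $x(t)$ be iterate number $\lfloor2^pt\rfloor$ of scheme (4.2), started at $x_0$, with $\tau\lambda=2^{-p}$ and $A_k=A(t_k)$.

Since $p(\cdot)$ is nondecreasing, the path on $[0,t]$ needs at most $\sum_{q\le p(t)}2^qt\le N(t)$ evaluations. By Theorem 4.1 and Lemma 2.2, for every $u_0\in D$ and $t\ge t_0$,

$$\|x(t)-U(t,0)x_0\|\le C\Big(\|x_0-u_0\|+\frac{|||A(0)u_0|||+V(t)}{\rho(t)}\Big).$$

Let $t\to\infty$ and then $u_0\to x_0$ to obtain ii).

Now suppose that $N(t)\le Kt$ along a sequence tending to infinity, and fix an algorithm with budget $N$. We use a resisting oracle in the manner of [18]. Put $h=1/(2K)$. Let $\mathcal H=\bigoplus_{j\ge0}L^2(\mathbb R)$, and let $\mathcal A$ be differentiation on each summand. Take a smooth unit vector $g$ in summand $0$, supported in $(0,h)$, and a unit vector $x_0\in H$.

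Starting from $Wx_0=g$, we extend step by step a linear isometry $W$ between finite-dimensional subspaces of $H$ and $\mathcal H$.

- When the algorithm names a vector $y$, either as a query or as an output $x(kh)$, extend $W$ to $y$. Do so by sending the component of $y$ orthogonal to the current domain into an unused summand.
- To answer a query, extend $W^{-1}$ isometrically to $J^{\mathcal A}_\lambda Wy$ and return the preimage.
- After the output $x(k^2h)$, extend $W$ by the first rule to the $k$-th vector of an orthonormal basis of $H$. Also extend $W^{-1}$ to the $k$-th vector of an orthonormal basis of $\mathcal H$ adapted to the direct sum.

At each stage only finitely many summands are in use. In the limit $W$ is an orthogonal isomorphism, and $A=W^{-1}\mathcal AW$ reproduces all the answers.

When $x(nh)$ has been produced, the projection $E$ of the range of $W$ onto summand $0$ has dimension at most $1+N(nh)+\sqrt n$. The vectors $Wu(kh)=g(\cdot-kh)$ are orthonormal, so

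$$\sum_{k=1}^n\|x(kh)-u(kh)\|^2\ge\sum_{k=1}^n\operatorname{dist}\big(g(\cdot-kh),E\big)^2\ge n-1-N(nh)-\sqrt n .$$

For infinitely many $n$ we have $N(nh)\le(n+1)/2$. Hence the error does not tend to zero. ■

**Remark 3.2.** The path constructed above takes values in $\overline D$ and is an almost-orbit of $U$ in the sense of [2, 17]. The conclusion is stronger, because it concerns each initial point separately. The path converges weakly, strongly or in average exactly when the solution with the same initial point does, and the limits coincide. □

### 3.2. A finite horizon

For a Banach space $X$, let $e_n(X,T)$ be the infimum, over algorithms making $n$ evaluations, of the worst error in approximating $u(T)$. The worst case is taken over autonomous $m$-accretive operators $A$ and points $u_0\in D(A)$ with $|||Au_0|||\le1$. Here $u$ is the solution given by the exponential formula.

**Corollary 3.3.** *There are an absolute constant $C$ and a separable Banach space $X$ such that, for every Hilbert space $H\ne\{0\}$, every $n\ge1$ and every $T>0$,*

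$$\frac{T}{44(n+1)}\le e_n(H,T)\le\frac{CT}{n},\qquad \frac{T}{12\sqrt{n+1}}\le e_n(X,T)\le\frac{T}{\sqrt n}.$$

*Proof.* The upper bounds follow from Theorem 4.1 with $\tau\lambda=T/n$ and from (1.2). The lower bounds are Theorem 4.4. ■

## 4. Kobayashi-type estimates

### 4.1. A time-uniform estimate

Our main result allows the discrete operators to differ from the continuous ones.

**Theorem 4.1.** *There exist constants $\tau,C>0$ and a bounded real array $(c_{k,i})_{1\le i<k}$ with the following property.*

*Let $A(\cdot)$ satisfy (2.1) in a Hilbert space $H$, and let $u$ solve (1.1) with $u_0\in D$. Take $\lambda>0$ and set $t_k=k\tau\lambda$. Let $A_k$ be maximal monotone operators and $\theta_k\ge0$ be numbers such that*

$$\Delta(A_k,A(t))\le\theta_k+|V(t_k)-V(t)|\qquad(k\ge1,\ t\ge0). \tag{4.1}$$

*Given $x_0\in H$, define*

$$x_k=J_\lambda^{A_k}\Big(x_0+\sum_{i=1}^{k-1}c_{k,i}(x_i-x_0)\Big). \tag{4.2}$$

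*Then, for every $n\ge1$,*

$$\|x_n-u(t_n)\|\le C\Big(\|x_0-u_0\|+\lambda|||A(0)u_0|||+\lambda V(t_n)+\lambda\sum_{k=1}^n\theta_k\Big). \tag{4.3}$$

**Remark 4.2.** For $A_k=A(t_k)$ one takes $\theta_k=0$. Inexact proximal steps correspond to $A_k=A(t_k)-\varepsilon_k$ and $\theta_k=\|\varepsilon_k\|$. □

**Remark 4.3.** No linear scheme that repeats a fixed finite rule satisfies (4.3). This includes Runge–Kutta, multistep and constant-inertia methods, and cycles of them.

To see this, apply such a scheme with $\lambda=1$ and $x_0=u_0=1$ to multiplication by an imaginary number $\zeta$ in $H=\mathbb C$. After $j$ periods of duration $P$, its output has the form $g_j=a(\zeta)^{\mathsf T}\mathcal M(\zeta)^jb(\zeta)$, where $\mathcal M$ is a rational matrix. Estimate (4.3) would give $|e^{jP\zeta}g_j-1|\le1/2$ for all $j$ and all small $\zeta$. Then $\sum_jg_j\xi^j$ has a pole at $\xi=e^{P\zeta}$, so $e^{-P\zeta}$ is an eigenvalue of $\mathcal M(\zeta)$. This is impossible, since the exponential function is not algebraic. □

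### 4.2. Lower estimates

**Theorem 4.4.** *For $n\ge1$ and $T>0$:*

i) *$e_n(H,T)\ge T/(44(n+1))$ for every Hilbert space $H\ne\{0\}$.*

ii) *$e_n(X,T)\ge T/(12\sqrt{n+1})$ for a separable Banach space $X$ independent of $n$ and $T$.*

## 5. Proofs of the estimates

Throughout, $z=(1-\zeta)/(1+\zeta)$. This is the reflection $2J_1-I$ for the operator of multiplication by $\zeta$. A holomorphic function near $0$ is called *real* if its Taylor coefficients are real. Euclidean norms are written $|\cdot|$.

Theorem 4.1 will follow from a statement about functions of $\zeta$.

**Proposition 5.1.** *There exist $r\in(0,1/2)$, $\tau>0$, $K\ge1$ and an integer $d\ge1$ with the following property. For every $m\ge1$ there are an integer $d'\ge d$, bounded real holomorphic maps $F_0,\dots,F_m:\{|\zeta|<r\}\to\mathbb C^{d'}$, real orthogonal matrices $O_j$ and numbers $\omega_j\in[1/K,K]$ such that:*

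i) *$|F_0|\le K$, and $F_{j+1}=O_j\operatorname{diag}(zI_d,I_{d'-d})F_j$ for $j<m$.*

ii) *The first $d$ components of $F_j$ are $\omega_j(1+\zeta)f_k$, for $jd<k\le(j+1)d$, where $f_k(0)=1$ and $|e^{k\tau\zeta}f_k(\zeta)|\le K$.*

In 5.1 and 5.2 we deduce the theorem from the proposition. The idea is that suitable averages of $u$ behave as if the equation were linear, with defects that are summable over all time. The proposition is proved in 5.3 and 5.4.

### 5.1. Averages of the solution

Comparing a scheme with a mollified solution is an idea of Kuznetsov [16]. Identity (5.3) below is the one behind the transportation formula of [5].

Replacing $A(t)$ by $\lambda A(\lambda t)$ and $A_k$ by $\lambda A_k$, we may assume that $\lambda=1$. Fix $n$, take $m\ge n$ in Proposition 5.1, and set

$$M=M(t_n),\qquad R=\|x_0-u_0\|+M+\sum_{k\le n}\theta_k.$$

In 5.1 and 5.2, constants depend only on $r,\tau,K$.

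Freeze $A(t)$ and $V(t)$ for $t\ge t_n$, and continue $u$ by the frozen equation. Let $v_0$ be the element of least norm in $A(0)u_0$. For $t<0$ set $A(t)=A(0)-v_0$, $V(t)=-\|v_0\|$ and $u(t)=u_0$. Then $u$ is an $M$-Lipschitz solution on $\mathbb R$, and $V$ is nondecreasing with total variation $M$. Both (2.1) and, for $k\le n$, (4.1) hold at all real times.

**Lemma 5.2.** *For each $\eta>0$ there is a smooth positive probability density $\phi$ on $\mathbb R$, with finite second moment, such that $|\phi^{(l)}|\le\eta^l\phi$ for all $l\ge0$.*

*Proof.* Let $\chi\ge0$ be a nonzero Schwartz function whose Fourier transform is supported in $[-\frac12,\frac12]$. The functions $\omega^l\widehat\chi(\omega)$ are bounded in $C^6$. Hence $|\chi^{(l)}(s)|\le C(1+s^2)^{-3}$ uniformly in $l$. For $b(t)=(1+t^2)^{-2}$ we have

$$\tfrac14(1+s^2)^{-2}\le b(t-s)/b(t)\le4(1+s^2)^2.$$

Thus $b*\chi\ge b/C$, and $|(b*\chi)^{(l)}|\le Cb$ for all $l$. Dilate $b*\chi$ sufficiently and normalize it. ■

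Take $\eta=r/(K+1)$. For a bounded real holomorphic function $f=\sum_l a_l\zeta^l$ on $|\zeta|<r$, put

$$\phi_f=\sum_la_l\phi^{(l)},\qquad u[f]=\int_{\mathbb R}\phi_f(t)u(t)\,dt .$$

By Cauchy's inequalities the series is dominated by a multiple of $\phi$. We have $\int\phi_f=f(0)$ and $\phi_{\zeta f}=\phi_f'$, so $u[\zeta f]=-\int\phi_f\dot u$. Taylor's formula gives $\phi_{e^{-\sigma\zeta}f}=\phi_f(\cdot-\sigma)$ for real $\sigma$.

Since $K\sum_{l\ge1}(\eta/r)^l=1$, property ii) implies

$$0\le\phi_{f_k}\le2\phi(\cdot-t_k),\qquad\int\phi_{f_k}=1. \tag{5.1}$$

For vector-valued $F$, define $\phi_F$ and $u[F]$ componentwise. If $|e^{\sigma\zeta}F|\le2K$, then $|\phi_F|\le(2K+2)\phi(\cdot-\sigma)$. Therefore

$$\|u[F]-F(0)\otimes u(\sigma)\|\le CM, \tag{5.2}$$

with $C$ independent of the number of components.

**Lemma 5.3.** *There are numbers $\mu_k,\mu_k'\ge0$ with $\sum_{k\le n}\mu_k\le CR$ and $\sum_{k\le n}\mu'_k\le CR^2$ such that, for $k\le n$ and $[x,v]\in A_k$,*

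$$\langle v-u[\zeta f_k],\,x-u[f_k]\rangle\ge-\mu_k\|x-u(t_k)\|-\mu_k'.$$

*Proof.* Write $\psi=\phi_{f_k}$ and $w=-\dot u$. Since $\psi$ is a probability density, the left-hand side equals

$$\int\psi\,\langle v-w,x-u\rangle\,dt-\frac12\iint\psi(t)\psi(s)\langle w(t)-w(s),u(t)-u(s)\rangle\,dt\,ds. \tag{5.3}$$

Put $\delta_k(a)=\theta_k+|V(t_k+a)-V(t_k)|$. By (4.1) and (5.1), the first term is at least

$$-2\int\phi(a)\,\delta_k(a)\big(\|x-u(t_k)\|+M|a|\big)\,da .$$

A point belongs to at most $1+|a|/\tau$ of the intervals with endpoints $t_k$ and $t_k+a$. Hence $\sum_{k\le n}\delta_k(a)\le R(1+|a|/\tau)$. As $\phi$ has a finite second moment, this term has the required form.

For the second term, set

$$g(t,s)=\langle w(t)-w(s),u(t)-u(s)\rangle+M|t-s|\,|V(t)-V(s)|.$$

By (2.1), $g\ge0$ when $t$ and $s$ lie outside a null set. The first summand of $g(t+a,t)$ is $-\frac12\frac d{dt}\|u(t+a)-u(t)\|^2$, and $u$ is constant near $-\infty$. Its integral over any half-line $(-\infty,T]$ is therefore nonpositive. Also $\int|V(t+a)-V(t)|\,dt=M|a|$. Thus

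$$\int_{\mathbb R}g(t+a,t)\,dt\le M^2a^2. \tag{5.4}$$

The quantity subtracted in (5.3) is at most $2\iint\phi(t-t_k)\phi(s-t_k)g(t,s)\,dt\,ds$. Since $|\phi'|\le\eta\phi$, we have $\phi(t-t_k)\le e^{\eta\tau}\phi(t-\sigma)$ for $\sigma\in[t_k,t_{k+1}]$. By (5.4), the sum over $k$ is at most

$$C\iiint\phi(a)\phi(b)\,g(\sigma+a,\sigma+b)\,d\sigma\,da\,db\le CM^2\iint\phi(a)\phi(b)(a-b)^2\,da\,db\le CM^2.\qquad ■$$

### 5.2. The scheme

We alternate reflections with orthogonal mixing, as is done in wave digital filters [10].

*Proof of Theorem 4.1.* Start from $X_0=F_0(0)\otimes x_0\in H^{d'}$. Given $X_j$, write its first $d$ components as $\omega_jy_k$, for $jd<k\le(j+1)d$. Compute $x_k=J_1^{A_k}y_k$ and replace these components by $\omega_j(2x_k-y_k)$. Then apply $O_j$ to obtain $X_{j+1}$.

Since $F_{j+1}(0)=O_jF_j(0)$, induction gives

$$X_j=F_j(0)\otimes x_0+\sum_{i=1}^{jd}b_{j,i}\otimes(x_i-x_0),$$

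with vectors $b_{j,i}\in\mathbb R^{d'}$ independent of the data. Each of them has norm at most $2K$ when it first appears, and afterwards undergoes only orthogonal transformations. So the $x_k$ obey (4.2) with coefficients satisfying $|c^{(m)}_{k,i}|\le2K^2$.

Let $\mathcal E_j=\|X_j-u[F_j]\|$ and $v_k=y_k-x_k\in A_kx_k$. Before and after the reflection, the component of the error corresponding to $k$ is

$$\omega_j\big((x_k-u[f_k])\pm(v_k-u[\zeta f_k])\big).$$

Hence

$$\mathcal E_{j+1}^2=\mathcal E_j^2-4\omega_j^2\sum_{jd<k\le(j+1)d}\langle v_k-u[\zeta f_k],\,x_k-u[f_k]\rangle. \tag{5.5}$$

For $k\le n$, condition (4.1) gives $\langle v_k,x_k-u(t)\rangle\ge-(\theta_k+2M)\|x_k-u(t)\|$ for almost every $t$, and so for every $t$ by continuity. Together with (5.2), applied to $(1+\zeta)f_k$, this yields

$$\|x_k-u(t_k)\|\le\|y_k-u(t_k)\|+\theta_k+2M\le K\mathcal E_j+CR \tag{5.6}$$

when $jd<k\le(j+1)d$. Also $\mathcal E_0\le CR$ by (5.2).

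Put $\mathcal E=\max\{\mathcal E_j:jd<n\}$. Summing (5.5) and using Lemma 5.3 and (5.6), we get

$$\mathcal E^2\le CR^2+CR\,\mathcal E.$$

Thus $\mathcal E\le CR$, and (5.6) proves (4.3) for the array $c^{(m)}$, with a constant independent of $m\ge n$.

Finally, choose a subsequence along which every $c^{(m)}_{k,i}$ converges as $m\to\infty$. Each $x_n$ depends continuously on finitely many coefficients. So the limit array satisfies (4.3) for all $n$ and all data. ■

### 5.3. A sequence of poles

The powers $z^j$ do not satisfy the bound in ii), because the cubic and higher terms of $j\log z$ accumulate. We cancel all these terms at once by inserting one rational factor every $L$ steps.

Let $L$ be a large even integer and $\epsilon=L^{-1/2}$. Until $L$ is fixed in Lemma 5.7, constants do not depend on $L$ or $m$. Write $|\xi|_{\mathbb T}$ for the distance from $\xi$ to $\mathbb Z$.

Put $s=\sin\vartheta$ with $|\vartheta|\le\pi/2$. For odd $n$, the function $P_n(s)=\cos(n\vartheta)/\cos\vartheta$ is an even polynomial of degree $n-1$. On $[-1,1]$ it satisfies $|P_n|\le n$ and, by Markov's inequality, $|P_n'|\le n^3$. Define

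$$\varrho(s)=\varrho_0+\frac2\pi\sum_{n\ge3,\ n\text{ odd}}\epsilon^{n-2}P_n(s),$$

where the constant $\varrho_0$ is chosen so that $\int_{-1}^1\varrho=1$. For large $L$ we have $\frac14\le\varrho\le1$ and $|\varrho'|\le1$. Orthogonality of the odd cosines on $(-\frac\pi2,\frac\pi2)$ gives

$$\int_{-1}^1\cos(n\vartheta)\,\varrho(s)\,ds=\epsilon^{n-2}\qquad(n\ge3\text{ odd}). \tag{5.7}$$

Let $s(\xi)$, $0\le\xi\le1$, be the inverse distribution function of $\varrho$, and let $\vartheta(\xi)=\arcsin s(\xi)$. Then $1\le s'\le4$, $|s''|\le64$ and $\cos^2\vartheta(\xi)\ge|\xi|_{\mathbb T}/2$.

For $i\ge1$, let $\xi_i$ be the fractional part of $i\sqrt2$ and put $\vartheta_i=\vartheta(\xi_i)$. Define

$$\gamma_i=\cos\vartheta_i,\qquad a_i=\epsilon e^{\mathrm i\vartheta_i},\qquad B_i(\zeta)=\frac{1+\zeta/\bar a_i}{1-\zeta/a_i},\qquad I_{il}=\log\frac{|a_i+\bar a_l|^2}{|a_i-a_l|^2}\quad(i\ne l).$$

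Recall that $|n\sqrt2|_{\mathbb T}\ge1/(4n)$ for $n\ge1$. The points $n\sqrt2$, $0\le n\le N$, are therefore $1/(4N)$-separated modulo $1$. Consequently

$$\sum_{n=1}^N|n\sqrt2|_{\mathbb T}^{-1/2}\le CN,\qquad\sum_{n=1}^N|n\sqrt2|_{\mathbb T}^{-1}\le CN\log(2N). \tag{5.8}$$

**Lemma 5.4.**

a) *$\gamma_i^2\ge1/(8i)$, and $\max(\gamma_i,\gamma_l)^2\ge1/(16|i-l|)$ for $i\ne l$.*

b) *$0\le I_{il}=I_{li}\le3\gamma_i\,|(i-l)\sqrt2|_{\mathbb T}^{-1/2}$.*

c) *There is $\tau_0\in[1,2]$ such that $\big|(ze^{\tau_0\zeta})^{NL}\prod_{i\le N}B_i(\zeta)\big|\le C$ for all $N\ge0$ and $|\zeta|\le\epsilon/2$.*

*Proof.* Part a) follows from $|\xi_i|_{\mathbb T}\le2\gamma_i^2$ and the triangle inequality.

For b), set $p=|a_i-a_l|/\epsilon$ and $q=|a_i+\bar a_l|/\epsilon$. Then $0\le q-p\le2\gamma_i$ and

$$pq=2|\sin\vartheta_i-\sin\vartheta_l|\ge2|\xi_i-\xi_l|.$$

Now use $\log(q/p)\le(q-p)/\sqrt{pq}$.

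For c), fix $\zeta$ and let

$$G(\xi)=\log(1+\zeta/\bar a)-\log(1-\zeta/a),\qquad a=\epsilon e^{\mathrm i\vartheta(\xi)}.$$

Then $G(0)=G(1)=0$, $|G'|\le C|\xi|_{\mathbb T}^{-1/2}$ and $|G''|\le C|\xi|_{\mathbb T}^{-3/2}$. Integrate by parts once on $[0,1]$, and a second time where $|\xi|_{\mathbb T}\ge1/|n|$. This shows that the Fourier coefficients of $G$ are $O(|n|^{-3/2})$. Summing geometric progressions and applying (5.8) on dyadic blocks, we obtain

$$\Big|\sum_{i\le N}G(\xi_i)-N\int_0^1G\Big|\le C\sum_{n\ge1}\frac{n^{-3/2}}{|n\sqrt2|_{\mathbb T}}\le C.$$

Expand $G$ in powers of $\zeta$. The even powers have mean zero because $\varrho$ is even. With $\bar\gamma=\int\cos\vartheta\,\varrho\,ds\in(0,1)$, formula (5.7) gives

$$\int_0^1G=\frac{2\bar\gamma}{\epsilon}\zeta+2L\sum_{n\ge3,\ n\text{ odd}}\frac{\zeta^n}n=-L\log z-L(2-2\epsilon\bar\gamma)\zeta.$$

Take $\tau_0=2-2\epsilon\bar\gamma$. ■

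### 5.4. Inserting the poles

Multiplication by $B_i$ is not an operation allowed in Proposition 5.1. Instead, each pole is present from the start with a very small weight, which grows and takes effect near step $iL$. The formulas below are the innovation formulas of recursive least squares [11]. Their determinant form is a discrete analogue of the reflectionless potentials of Kay and Moses [12].

Fix $m$, and work on $|\zeta|\le\epsilon/2$. For $1\le i\le m$ put

$$\alpha_i=\frac{1+a_i}{1-a_i},\qquad\kappa_i=L\log|\alpha_i|^2\ge2\sqrt L\,\gamma_i,\qquad e_i=\Big[(|\alpha_i|^2-1)\exp\Big(-i\kappa_i+\sum_{l<i}I_{il}\Big)\Big]^{1/2}.$$

Let $\Lambda=\operatorname{diag}(\alpha_i)$ and $E_j=\Lambda^j(e_1,\dots,e_m)^{\mathsf T}$ for $j\in\mathbb Z$. Define

$$\Gamma_j=\sum_{n=-\infty}^{j-1}E_nE_n^*,\qquad Q_j=I+\Gamma_j,\qquad\nu_j=1+E_j^*Q_j^{-1}E_j=\frac{\det Q_{j+1}}{\det Q_j}.$$

The vectors $\chi_j=z^j(z\Lambda-I)^{-1}E_j$ satisfy

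$$\chi_{j+1}=z\Lambda\chi_j=\chi_j+z^jE_j.$$

They have no poles on our disc, since

$$|z\alpha_i-1|=\frac{2|a_i-\zeta|}{|1+\zeta|\,|1-a_i|}\ge\frac\epsilon4 .$$

As $\Lambda Q_j\Lambda^*=\Lambda\Lambda^*+\Gamma_{j+1}\ge Q_{j+1}$, we may set

$$p_j=\nu_j^{-1/2}\big(z^j-E_j^*Q_j^{-1}\chi_j\big),\qquad q_j=\big(Q_{j+1}^{-1}-(\Lambda Q_j\Lambda^*)^{-1}\big)^{1/2}\chi_{j+1}.$$

**Lemma 5.5.** *There are unitary matrices $U_j$, independent of $\zeta$, such that $(p_{j+1},q_{j+1})=U_j(zp_j,q_j)$. Moreover, $|p_0|^2+|q_0|^2\le CL$ when $L$ is large.*

*Proof.* Given two points $\zeta,\zeta'$, put $Z=z(\zeta)\overline{z(\zeta')}$ and $N_j=\chi_j(\zeta')^*Q_j^{-1}\chi_j(\zeta)$. The formula $Q_{j+1}^{-1}=Q_j^{-1}-\nu_j^{-1}Q_j^{-1}E_jE_j^*Q_j^{-1}$ and the two expressions for $\chi_{j+1}$ give

$$p_j(\zeta)\overline{p_j(\zeta')}=Z^j+N_j-N_{j+1},\qquad q_j(\zeta')^*q_j(\zeta)=N_{j+1}-ZN_j.$$

So the two families of vectors $(p_{j+1},q_{j+1})(\zeta)$ and $(zp_j,q_j)(\zeta)$ have the same inner products, namely $Z^{j+1}+(1-Z)N_{j+1}$. A unitary map of $\mathbb C^{1+m}$ therefore carries one family to the other.

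The same identities give $|p_0|^2+|q_0|^2\le1+|\chi_0|^2\le1+16L|E_0|^2$. By Lemma 5.4 and (5.8),

$$|E_0|^2\le C\sum_i\exp\big(-(2\sqrt L-C)\,i\gamma_i\big),\qquad i\gamma_i\ge\sqrt{i/8}.$$

This sum is bounded for large $L$. ■

For $S\subset\{1,\dots,m\}$, call a pair $l<i$ an *inversion* of $S$ if $l\notin S$ and $i\in S$. Let $\mathcal I(S)$ be the sum of $I_{il}$ over the inversions of $S$. Define

$$W_j(S)=\exp\Big(\sum_{i\in S}\kappa_i\Big(\frac jL-i\Big)+\mathcal I(S)\Big),$$

and let $\mathbb E_j$ be expectation for the probability proportional to $W_j$. Finally, put

$$\beta_i=\frac{\alpha_i(z-\bar\alpha_i)}{z\alpha_i-1}=\frac{1+a_i}{1-\bar a_i}\cdot\frac{\zeta+\bar a_i}{\zeta-a_i}.$$

Then $|\beta_i|=|\alpha_i||B_i|$. Since $a_i+\bar a_i=2\epsilon\gamma_i$, there is an absolute constant $C_1$ such that

$$|\beta_i^{\pm1}-1|\le C_1\gamma_i,\qquad1\le|\alpha_i|^2\le1+C_1\gamma_i. \tag{5.9}$$

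**Lemma 5.6.** *We have*

$$p_j=z^j\,\frac{\mathbb E_j\prod_{i\in S}\beta_i}{\big(\mathbb E_j\prod_{i\in S}|\alpha_i|^2\big)^{1/2}}.$$

*Proof.* Since $E_jE_j^*=\Lambda\Gamma_j\Lambda^*-\Gamma_j$,

$$(z\Lambda-I)Q_j-E_jE_j^*=(z\Lambda-I)+\Lambda\Gamma_j(zI-\Lambda^*).$$

Take determinants and divide by $\det(z\Lambda-I)\det Q_j$. This gives

$$\nu_j^{1/2}p_j=z^j\,\frac{\det\big(I+\Gamma_j\operatorname{diag}(\beta_i)\big)}{\det Q_j}.$$

The entries of $\Gamma_j$ are

$$\frac{e_ie_l(\alpha_i\bar\alpha_l)^j}{\alpha_i\bar\alpha_l-1}=\frac{e_ie_l(\alpha_i\bar\alpha_l)^j(1-a_i)(1-\bar a_l)}{2(a_i+\bar a_l)}.$$

By Cauchy's determinant formula, the principal minor indexed by $S$ is the product of its diagonal entries times $\prod_{l<i,\ l,i\in S}e^{-I_{il}}$. By the choice of $e_i$, this equals $W_j(S)$. Expand the determinants in principal minors, and use $W_{j+1}(S)=W_j(S)\prod_{i\in S}|\alpha_i|^2$ to compute $\nu_j$. ■

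**Lemma 5.7.** *One can fix $L$, independently of $m$, so that for $0\le j\le mL$:*

i) *$|e^{j\tau_0\zeta}p_j(\zeta)|\le C_L$ on $|\zeta|\le\epsilon/2$, with $C_L$ independent of $j$ and $m$.*

ii) *$|p_j(0)|\ge1/2$ if $j\equiv L/2\pmod L$.*

*Proof.* Put $\sigma=j/L$, $S_0=\{i:1\le i\le\sigma\}$ and $\delta_i=|i-\sigma|$. Call the elements of $S\triangle S_0$ the *defects* of $S$, and set

$$h=\mathbb E_j\exp\Big(C_1\sum_{i\in S\triangle S_0}\gamma_i\Big).$$

Factor out the products over $S_0$ in Lemma 5.6. By (5.9), the remaining expectation in the numerator is within $h-1$ of $1$. By (5.9) and Jensen's inequality, the one in the denominator lies in $[1/h,h]$. Therefore

$$\frac{2-h}{\sqrt h}\le\frac{|p_j|}{\big|z^j\prod_{i\in S_0}B_i\big|}\le h^{3/2}. \tag{5.10}$$

We bound $h$ by an argument of Peierls type.

Fix $b\in(0,1)$. Call $i$ *good* if $\delta_i\ge\frac12$ and $\gamma_i\ge b\delta_i^{-3/4}$. Call it *bad* if $\delta_i\ge\frac12$ and $\gamma_i<b\delta_i^{-3/4}$. At most one index is neither, and there is none in case ii).

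By Lemma 5.4 a), the bad indices with $\delta\le\delta_i<2\delta$ are at mutual distance at least $\delta^{3/2}/16$. Their number is thus bounded uniformly in $\delta\ge\frac12$. Summing over dyadic $\delta$ gives

$$\sum_{i\text{ bad}}\delta_i^{-1/4}\le C,\qquad\sum_{i\text{ bad}}\gamma_i\le Cb, \tag{5.11}$$

with $C$ independent of $b$.

Given $S$, let $\mathcal G$ be its set of good defects and put $S'=S\triangle\mathcal G$. An inversion of $S$ that does not meet $\mathcal G$ is also an inversion of $S'$. In any inversion, a member farthest from $\sigma$ is a defect. So in an inversion that meets $\mathcal G$, either a farthest member is in $\mathcal G$, or the nearer member is in $\mathcal G$ and the farther one is bad. Hence

$$\mathcal I(S)-\mathcal I(S')\le\sum_{i\in\mathcal G}\Big(\sum_{l\ne i,\ \delta_l\le\delta_i}I_{il}+\sum_{l\text{ bad},\ \delta_l>\delta_i}I_{il}\Big).$$

In the first inner sum $|l-i|\le2\delta_i$, so it is at most $C\gamma_i\delta_i$ by Lemma 5.4 b) and (5.8). In the second, $I_{il}\le3\gamma_l(8\delta_l)^{1/2}\le9\delta_l^{-1/4}$, so it is at most $C$ by (5.11). For large $L$ it follows that

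$$\frac{W_j(S)}{W_j(S')}\le\prod_{i\in\mathcal G}e^{C+C\gamma_i\delta_i-\kappa_i\delta_i}\le\prod_{i\in\mathcal G}\exp\big(C-\sqrt L\,b\,\delta_i^{1/4}\big).$$

The map $S\mapsto(S',\mathcal G)$ is injective. Summing over $S$, we obtain

$$h\le e^{C_1}\cdot e^{Cb}\cdot\prod_{i\text{ good}}\Big(1+\exp\big(C-\sqrt L\,b\,\delta_i^{1/4}\big)\Big),$$

and the first factor can be omitted in case ii).

Choose $b$ so that $e^{Cb}\le1.1$. The last product tends to $1$ as $L\to\infty$, uniformly in $\sigma$ and $m$. Fix $L$ so large that it is at most $1.1$ and all earlier requirements hold. Then $h\le1.21\,e^{C_1}$ always, and $h\le1.21$ in case ii). Part i) follows from (5.10) and Lemma 5.4 c). Part ii) follows from (5.10), because $z(0)=B_i(0)=1$. ■

*Proof of Proposition 5.1.* Take $r=\epsilon/2$, $d=2L$ and $\tau=\tau_0/d$. For $0\le j\le m$, stack the $L$ vectors $(p_{j+l},q_{j+l})$, $0\le l<L$, with the $p$'s first. All indices involved are at most $mL$.

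Replace each component $g$ by the two real functions $(g+g^\#)/2$ and $(g-g^\#)/(2\mathrm i)$, where $g^\#(\zeta)=\overline{g(\bar\zeta)}$. Since $z^\#=z$, Lemma 5.5 becomes a recursion of the form i) with real orthogonal matrices. That lemma also bounds the initial stack in terms of $L$ alone.

Any $L$ consecutive integers include one congruent to $L/2$. So by Lemma 5.7, the value at $0$ of the first $d$ components has norm between $1/2$ and $\sqrt L\,C_L$. Apply an orthogonal matrix to these components so that this value becomes $\omega_j(1,\dots,1)$ with $\omega_j>0$, and call the result $F_j$. These matrices commute with multiplication by $z$, so the recursion keeps its form.

For $jd<k\le(j+1)d$ we have $|k\tau-j\tau_0|\le2$. Hence ii) follows from Lemma 5.7 i), with $K$ depending only on $L$. ■

### 5.5. The lower estimates

By scaling, assume that $T=1$. We run the algorithm on an operator $A$ with $u_0=0$. We then construct an operator $\widehat A$ whose graph contains all the pairs revealed by the answers. The algorithm returns the same point for both, so one of its two errors is at least $\frac12\|u(1)-\widehat u(1)\|$.

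*Proof of Theorem 4.4* i). This adapts Kiefer's argument for monotone integrands [13]. Take a unit vector $e$, let $g(s)=s-1$, and put $Ax=g(\langle x,e\rangle)e$. The $e$-coordinates of the answers divide $[0,1]$ into at most $n+1$ intervals. On each of them replace $g$ by its value at the left endpoint, and fill in the jumps. This defines a maximal monotone graph $\widehat g$, and hence $\widehat A$.

The two solutions lie on $\mathbb Re$, and their coordinates satisfy

$$\tfrac d{dt}(\widehat u-u)+(\widehat u-u)=(g-\widehat g)(\widehat u)\ge0.$$

So $\widehat u(1)\ge u(1)>\frac12$. The speed of $\widehat u$ on $[0,1]$ lies in $(0,1]$, and therefore

$$\widehat u(1)-u(1)\ge\exp(-1)\int_0^{1/2}(g-\widehat g)\,ds\ge\frac{\exp(-1)}{8(n+1)}\ge\frac1{22(n+1)}.\qquad ■$$

*Proof of Theorem 4.4* ii). Let $Y=C[-1,1]$ and $e(a)=a$. Let $X$ be the space of sequences in $Y$ that converge to a multiple of $e$, with the supremum norm. Put $\mathbf e=(e,e,\dots)$ and $A\equiv-\mathbf e$, so that $u(1)=\mathbf e$. Let $(x^i)$ be the list of answers together with $0$ and $\mathbf e$, and let $s_ie$ be the limit of the sequence $x^i$.

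For a finite list $(y_i)$ in $Y$, consider the max-plus projector (see [1])

$$P\xi=\max_i\,\big(y_i-w_i(\xi)\big),\qquad w_i(\xi)=\max_{[-1,1]}(y_i-\xi).$$

It is nonexpansive, fixes each $y_i$, and satisfies $P\xi\le\xi$. Moreover $P\xi=\xi$ at any point where $w_i(\xi)$ is attained. Hence

$$w_i\big(P\xi+\theta(\xi-P\xi)\big)=w_i(\xi)\qquad\text{for all }\theta\ge0.$$

It follows that the operator $B=\{[P\xi,\ \xi-P\xi-e]:\xi\in Y\}$ has resolvents $J^B_\lambda\xi=P(\xi+\lambda e)$. So $B$ is $m$-accretive, and $-e\in By_i$.

Fix a coordinate $j$ and take $y_i=x^i_j$. Let $\widehat A$ act as $B$ on coordinate $j$ and as $-e$ on the others. This operator is $m$-accretive, gives the same answers as $A$, and has $|||\widehat A0|||\le1$.

As $j\to\infty$, the projectors converge uniformly to the projector of the list $(s_ie)$. By (1.2), the corresponding solutions at time $1$ converge as well. It therefore suffices to show that, for $y_i=s_ie$, the solution generated by $B$ from $0$ is at distance at least $1/(6\sqrt{n+1})$ from $e$ at time $1$.

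Let $0=\sigma_0<\dots<\sigma_N=1$ be the distinct $s_i$ in $[0,1]$, so that $N\le n+1$. Put $h_l=\sigma_l-\sigma_{l-1}$ and take an integer $m>1/\min_lh_l$. Set

$$\xi_k=(J^B_{1/m})^k0,\qquad\Phi_k(s)=\max_{|a|\le1}\big(as-\xi_k(a)\big).$$

Each $\Phi_k$ is convex and $1$-Lipschitz. It is nonnegative because $\xi_k\le\frac kme$. Furthermore $\Phi_0(s)=|s|$, and

$$\xi_{k+1}(a)=\max_i\big(as_i-\Phi_k(s_i-\tfrac1m)\big),\qquad\Phi_{k+1}(s_i)=\Phi_k(s_i-\tfrac1m).$$

Let $a$ be the slope of the chord of $\Phi_k(\cdot-\frac1m)$ over $[\sigma_{l-1},\sigma_l]$. By convexity, the maximum defining $\xi_{k+1}(a)$ is attained at $\sigma_l$. So $\Phi_{k+1}$ lies above that chord, and is therefore affine on the interval. Consequently, for $l\ge1$,

$$\Phi_{k+1}(\sigma_l)=\Big(1-\frac1{mh_l}\Big)\Phi_k(\sigma_l)+\frac1{mh_l}\Phi_k(\sigma_{l-1}).$$

Let $Z_k$ be the Markov chain that starts at $1$, moves from $\sigma_l$ to $\sigma_{l-1}$ with probability $1/(mh_l)$ and otherwise stays put. Let $\mathcal T$ be its absorption time at $0$. Before absorption its mean increment is $-1/m$, so

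$$\|\xi_m-e\|\ge\Phi_m(1)\ge\mathbb EZ_m=\mathbb E(1-\mathcal T/m)_+.$$

As $m\to\infty$, $\mathcal T/m$ converges in law to $1+\Sigma$, where $\Sigma=\sum_lh_l(\mathsf E_l-1)$ and the $\mathsf E_l$ are independent standard exponential variables. Since $\mathbb E\Sigma=0$, the right-hand side tends to $\frac12\mathbb E|\Sigma|$.

Finally, $\mathbb E\Sigma^2=\sum_lh_l^2\ge1/N$ and $\mathbb E\Sigma^4\le9(\mathbb E\Sigma^2)^2$. Hölder's inequality gives $\mathbb E|\Sigma|\ge1/(3\sqrt N)$, as required. ■
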